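# Superexponentially small cells in the coupling space of the spherical perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of $p=\gamma N$ Gaussian patterns cuts the coupling sphere of a perceptron into cells of relative volume $P$. We study the nonempty cells whose radius $R=P^{1/(N-1)}$ is at most of order $1/N$. For every $\gamma>1$ we obtain their number in a single sample, to leading order, on every such scale where it diverges. For $\gamma>2$ these cells are the typical ones, and $NR$ is asymptotically exponentially distributed among them, with an explicit mean. At the storage capacity the radius for a fixed output sequence is of order $N^{-1/2}$ and converges in law, after rescaling, to the positive part of a Gaussian. The smallest nonempty cell has volume at least $e^{-CN}$ for $\gamma<1$, but $e^{-sN^2+o(N^2)}$ with an explicit $s>0$ for $\gamma>1$. Negative moments therefore diverge above the Vapnik–Chervonenkis dimension even when all empty cells are discarded.

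## I. INTRODUCTION

The storage properties of a perceptron with $N$ inputs are encoded in the way $p=\gamma N$ patterns divide its coupling space into cells, one for each realizable output sequence. Cover [1] counted these cells. Gardner [2] calculated the volume belonging to random outputs for $\gamma<2$, and her formula was proved in [3]. Weigt and Engel [4] combined the two viewpoints by a replica calculation of the multifractal spectrum $f(\alpha)$, which counts the cells of volume $P=2^{-N\alpha}$.

This spectrum has two singular features. For $\gamma\ge2$ its maximum lies at $\alpha=\infty$, although the cells counted there are not empty. Moreover, the replica expression for $\sum P^q$ diverges for $q<0$ at every loading. The authors of [4] tentatively blamed empty cells, while remarking that in other multifractals such divergences come from superexponentially small ones. They also hoped that negative $q$ might reveal the Vapnik–Chervonenkis (VC) dimension. This suggests a question which does not seem to have been studied: *how large are the nonempty cells at $\alpha=\infty$?*

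We treat it for continuous couplings and Gaussian patterns. Put $R=P^{1/(N-1)}$ and, with $c_E$ denoting Euler's constant,

$$A=\frac{e^{1+c_E/2}}{\sqrt\pi}\approx2.047,\qquad \rho=\frac{\gamma(\gamma-2)}{\gamma-1},\qquad s=\gamma\log\gamma-(\gamma-1)\log(\gamma-1).\tag{1}$$

We prove that for $\gamma>1$ a typical sample contains

$$(1+o(1))\;2\binom pN\int_0^x e^{-\rho t}\,dt\tag{2}$$

cells with $0<R\le Ax/N$. Here $x$ may depend on $N$, provided it stays bounded and (2) diverges. This one formula gives the size of the smallest cell and, for $\gamma>2$, the size distribution of the typical ones.

Several earlier results are close to ours. Mean values for random conical tessellations and their high-dimensional asymptotics are found in [5,6], and small cells in fixed dimension are studied in [7]. The description of a cell through its inscribed ball and the simplex around that ball goes back to Miles and Calka [8]. Bürgisser, Cucker and Lotz [9] used it on the sphere to obtain the exact pattern-averaged law of the inradius, and our Lemma 1 is a Gaussian counterpart of their formula. Shmalo [10] showed that the least singular value among all $N\times N$ submatrices of the pattern matrix is $e^{-sN+o(N)}$. The exponent of our smallest cell has the same origin. What we add is the passage from inradius to volume with its exact constant, and a proof that the counts hold in a single sample.

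Section II gives the mean number of cells with a prescribed stability. Section III relates stability to volume, and section IV proves self-averaging. The results are derived in section V and summarized in section VI.

## II. GENERAL FORMALISM

### A. Cells and frames

Let $\xi^1,\dots,\xi^p$ be independent standard Gaussian vectors in $\mathbb R^N$, with $p/N\to\gamma$. Unless stated otherwise, $\gamma>1$. The patterns are the rows of a matrix $G$, and $G_S$ consists of the rows in a set $S$. For $\sigma\in\{\pm1\}^p$, let $P(\sigma)$ be the fraction of the unit sphere in the cell

$$\{J:\ \sigma^\mu\,\xi^\mu\!\cdot J>0\ \text{ for all }\mu\}.$$

Almost surely the number of nonempty cells is [1]

$$2\sum_{i<N}\binom{p-1}{i}.\tag{3}$$

We write $H(t)$ for the probability that a standard Gaussian exceeds $t$, $\|M\|$ for the Frobenius norm, and $g$ for a standard Gaussian vector. Constants $c,C>0$ do not depend on $N$. "With high probability" means with probability tending to one.

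We use the following facts [11] about a standard $d\times d$ Wishart matrix $W$ with $m\ge d$ degrees of freedom.

- Its density $\phi_m$ is proportional to $(\det W)^{(m-d-1)/2}e^{-\operatorname{tr}W/2}$.
- The ratios of successive leading minors are distributed as $\chi^2_m,\dots,\chi^2_{m-d+1}$, and each is independent of the preceding block.
- For a fixed unit vector $e$, the variable $1/(e^TW^{-1}e)$ is $\chi^2_{m-d+1}$. Hence $\mathbb E\operatorname{tr}W^{-1}=d/(m-d-1)$ if $m>d+1$.

Let $|S|=k=N-j$ with $j\ge0$. A choice of signs $\sigma$ on $S$ is called a *frame* if the point of the simplex $\operatorname{conv}\{\sigma^\mu\xi^\mu:\mu\in S\}$ nearest to the origin lies in its relative interior. We write this point as

$$\kappa J=\sum_{\mu\in S}\lambda_\mu\sigma^\mu\xi^\mu,\qquad |J|=1,\quad\lambda_\mu>0,\quad\sum_\mu\lambda_\mu=1.$$

Let $u\in\mathbb R^k$ be the unit vector in the direction of $(\sigma^\mu\lambda_\mu)$. Then $\sigma=\operatorname{sgn}u$ and

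$$G_S=\kappa\,\sigma J^T+M,\qquad MJ=0,\qquad M^Tu=0.\tag{4}$$

We regard $M$ as a map from $J^\perp$ to $u^\perp$. Determinants and inverses of $MM^T$ are taken on $u^\perp$.

A pattern $\nu\notin S$ *intrudes* on the frame if $|\xi^\nu\cdot J|\le\kappa$. Almost surely the nonempty cells correspond bijectively to the frames without intruders. Indeed, a cell determines the face of $\operatorname{conv}\{\sigma^\mu\xi^\mu\}$ nearest to the origin, and a frame determines the cell containing $J$. The number $\kappa$ is the maximal stability of that cell, and $S$ is its set of support vectors.

**Lemma 1.** *For measurable $f\ge0$,*

$$\mathbb E\sum_{\text{frames on }S}f(\kappa,J,u,M)=\int_0^\infty m_j(\kappa)\,\mathbb E^*f(\kappa,J,u,M)\,d\kappa,\qquad m_j(\kappa)=2\,\frac{\kappa^j}{j!}\,e^{-k\kappa^2/2}\,\mathbb E\|g\|_1^{j+1},\tag{5}$$

*where $g\in\mathbb R^k$. Under $\mathbb E^*$ the vector $J$ is uniform, and $u$ is independent of it with density proportional to $\|u\|_1^{j+1}$. Given both, $M$ has density proportional to $\det(MM^T)e^{-\|M\|^2/2}$. In particular, $MM^T$ is Wishart with $N+1$ degrees of freedom.*

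*Proof.* By symmetry we may take all signs positive. Put $e=(1,\dots,1)/\sqrt k$ and write $G_S=ea^T+B$, where $a\in\mathbb R^N$ and $B:\mathbb R^N\to e^\perp$ are independent and standard Gaussian.

The weights $\lambda=(e-z)/\sqrt k$, with $z\in e^\perp$, give the point $(a-B^Tz)/\sqrt k$ of the affine hull. Its nearest point to the origin is therefore determined by

$$a=B^Tz+\sqrt k\,\kappa J,\qquad J\in\ker B.$$

Given $B$, the variables $\kappa,J,z$ are independent. Here $k\kappa^2$ is $\chi^2_{j+1}$, the direction $J$ is uniform in $\ker B$, and $z$ has density

$$(2\pi)^{-(k-1)/2}\det(BB^T)^{1/2}e^{-|B^Tz|^2/2}.$$

By rotation invariance, $J$ is uniform and independent of $BB^T$, which is Wishart with $N$ degrees of freedom. Given $J$, the map $B:J^\perp\to e^\perp$ thus has density proportional to $\det(BB^T)^{1/2}e^{-\|B\|^2/2}$.

Now $M=(I+ez^T)B$, and $\|M\|^2=\|B\|^2+|B^Tz|^2$. The map $I+ez^T:e^\perp\to u^\perp$ has determinant $(1+|z|^2)^{1/2}=1/(e\cdot u)$. So the density of $(z,M)$ is proportional to

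$$(e\cdot u)^{N+1}\det(MM^T)\,e^{-\|M\|^2/2}.$$

Since $dz=(e\cdot u)^{-k}du$, the density of $u$ is proportional to $(e\cdot u)_+^{j+1}$. We have a frame exactly when all $u_\mu>0$, which has probability

$$2^{1-k}k^{-(j+1)/2}\,\mathbb E\|g\|_1^{j+1}\big/\,\mathbb E|g_1|^{j+1}.$$

Multiplying by the $2^k$ choices of signs and by the density of $\kappa$ gives (5), because $\mathbb E|g_1|^j\,\mathbb E|g_1|^{j+1}=\sqrt{2/\pi}\,j!$. ∎

By Jensen's inequality, the density of $u$ relative to the uniform law is at most

$$\big(\|u\|_1/\sqrt{2k/\pi}\,\big)^{j+1}\le(\pi/2)^{(j+1)/2}.\tag{6}$$

### B. Mean number of cells

We measure stabilities by $x=\sqrt{2/\pi}\,N\kappa$. A frame has no intruder with probability $(2H(\kappa))^{p-k}$. The mean number of cells with $N-j$ support vectors and rescaled stability in $dx$ is therefore $2\binom pN n_j(x)\,dx$, where

$$n_j(x)=\frac{\binom p{N-j}}{\binom pN}\;\frac{x^j}{j!}\;\mathbb E\Big(\frac{\|g\|_1}{\sqrt{2/\pi}\,N}\Big)^{j+1}e^{-k\kappa^2/2}\,(2H(\kappa))^{p-k}.\tag{7}$$

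The binomial ratio is at most $(N/(p-N))^j$, and $\mathbb E\|g\|_1^{j+1}\le(CN)^{j+1}$. Also $2H(\kappa)=1-x/N+O(\kappa^3)$. Hence

$$n_j(x)\le C\,\frac{(Cx)^j}{j!},\qquad n_j(x)\to\frac1{j!}\Big(\frac x{\gamma-1}\Big)^je^{-(\gamma-1)x}.\tag{8}$$

The bound holds for all $j$ and $x$, even without the last factor of (7). The limit holds for fixed $j$, uniformly for bounded $x$, and its sum over $j$ is $e^{-\rho x}$.

Let $K(x)$ be the number of nonempty cells with rescaled stability at most $x$. We have shown that

$$\mathbb EK(x)\le C\binom pN xe^{Cx}\ \text{ for all }x,\qquad \mathbb EK(x_N)\sim2\binom pN\int_0^{x_N}e^{-\rho t}dt\ \text{ for bounded }x_N>0.\tag{9}$$

## III. VOLUME AND STABILITY

Let $\omega_m$ be the area of the unit sphere in $\mathbb R^m$, so that $\omega_N^{1/N}\sim\sqrt{2\pi e/N}$. Central projection gives

$$P=\frac1{\omega_N}\int(1+|w|^2)^{-N/2}\,dw,\tag{10}$$

where the integral runs over the $w\in J^\perp$ for which $J+w$ lies in the cell.

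### A. A bound for all cells

**Lemma 2.** *For any $\gamma>0$, with high probability every nonempty cell satisfies $R\ge c\kappa$.*

*Proof.* With high probability $G$ has operator norm at most $C\sqrt N$. Then all $|\xi^\mu|\le C\sqrt N$ and all $\kappa\le C$.

The cell contains $J+w$ whenever $|\xi^\mu\cdot w|<\kappa$ for all $\mu$. Let $w$ be centred Gaussian in $J^\perp$ with covariance $(\kappa^2/N)I$. Šidák's inequality [12] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Our conditions therefore hold with probability at least $e^{-CN}$.

For large $C'$, imposing $|w|\le C'$ as well loses at most half of this probability. The density of $w$ is at most $(N/\kappa^2)^{(N-1)/2}$. The remaining set thus has volume at least $c^N(\kappa/\sqrt N)^{N-1}$, and (10) gives the claim. ∎

### B. The exact ratio

By a *random cell with parameters* $(j,\kappa)$ we mean a frame drawn from $\mathbb E^*$, together with $p-k$ independent patterns conditioned not to intrude.

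**Lemma 3.** *Suppose that $N\kappa^2/(j+1)\le N^{-1/3}$ and $j\log(N/\kappa)=o(N)$. Then a random cell with parameters $(j,\kappa)$ satisfies $R/\kappa\to A\sqrt{2/\pi}$ in probability. Equivalently, $NR/x\to A$.*

*Proof.* Absorb the signs into the patterns. For $\nu\notin S$ write $\xi^\nu=h_\nu J+\zeta^\nu$. The $h_\nu$ are Gaussians conditioned to exceed $\kappa$, and the $\zeta^\nu$ are independent standard Gaussian vectors in $J^\perp$.

*The simplex.* By (4), the constraints in $S$ say that $Mw/\kappa$ belongs to

$$\Delta=\{y\in u^\perp:\ y_\mu>-1\text{ for all }\mu\},\qquad\operatorname{vol}\Delta=\frac{|\lambda|}{(k-1)!\,\prod_\mu\lambda_\mu}.$$

For uniform $u$ we have $\lambda_\mu=|g_\mu|/\|g\|_1$. For fixed $L$, the averages of $|g_\mu|$, $\log|g_\mu|$ and $\log(1-e^{-L|g_\mu|})$ deviate from their means by a fixed amount with exponentially small probability. By (6) and $j=o(N)$, the resulting limits for $\lambda$ also hold under $\mathbb E^*$.

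We have $\mathbb E\log|g_1|=-(c_E+\log2)/2$, and $\det(MM^T)$ is a product of independent variables $\chi^2_{j+3},\dots,\chi^2_{N+1}$. Therefore, in probability,

$$(\operatorname{vol}\Delta)^{1/N}\to2A,\qquad\big(\omega_N\det(MM^T)^{1/2}\big)^{1/N}\to\sqrt{2\pi}.\tag{11}$$

*Upper bound.* Drop the constraints outside $S$ and apply (10) in the span of the support vectors. This gives

$$P\le\frac{\kappa^{k-1}\operatorname{vol}\Delta}{\omega_k\det(MM^T)^{1/2}}=\big(A\sqrt{2/\pi}\,\kappa\big)^{N-1}e^{o(N)},$$

where we used $j\log(N/\kappa)=o(N)$.

*Lower bound.* We must show that the other patterns cost only a factor $e^{-o(N)}$. Fix a small $\varepsilon>0$ and let $\Delta_L=\{y\in\Delta:\|y\|_\infty\le2L\}$.

A uniform point of $\Delta$ is given by $1+y_\mu=E_\mu/(\lambda_\mu\sum_\nu E_\nu)$, with independent unit exponentials $E_\mu$. For large fixed $L$, the event that $E_\mu\le Lk\lambda_\mu$ for all $\mu$ has probability $\prod_\mu(1-e^{-Lk\lambda_\mu})\ge e^{-\varepsilon N}$. The event $\sum E_\mu<k/2$ has probability at most $e^{-cN}$, with $c$ independent of $\varepsilon$. Hence, with high probability over $u$,

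$$\operatorname{vol}\Delta_L\ge\tfrac12e^{-\varepsilon N}\operatorname{vol}\Delta.$$

Call $\nu\notin S$ *near* if $h_\nu<\kappa+N^{-1/8}$, and *far* otherwise. With high probability the number $n$ of near patterns is at most $CN^{7/8}$. Condition on $u$, $J$ and the $h_\nu$.

We now flatten $\Delta_L$ in the few directions seen by the near patterns. Let $M^+$ be the pseudoinverse of $M$. Let $\Pi$ be the projection of $u^\perp$ onto the span of the vectors $(M^+)^T\zeta^\nu$ with $\nu$ near. Put

$$D=I-(1-N^{-4})\Pi,\qquad\det D=N^{-4n}=e^{-o(N)}.$$

Replacing $M$ by $OM$, with $O$ an orthogonal map of $u^\perp$, preserves its law. It sends $\Pi$ to $O\Pi O^T$ and $M^+D$ to $M^+DO^T$. For each fixed $y\in\Delta_L$, the following statements therefore hold with high probability, uniformly in $y$.

(a) $\|Dy-y\|_\infty\le\varepsilon$. Indeed, $\Pi y=\eta y+\sqrt{\eta(1-\eta)}\,|y|\,\theta$, where $\mathbb E\eta=n/(k-1)$ and $\theta$ is a uniform unit vector orthogonal to $u$ and $y$. With high probability $\|\theta\|_\infty\le N^{-1/2}\log N$.

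(b) $\kappa|M^+Dy|\le N^{-1/7}$. Indeed,

$$\kappa^2\,\mathbb E|M^+Dy|^2\le\frac{\kappa^2|y|^2}{k-1}\,\mathbb E\operatorname{tr}(MM^T)^{-1}=\frac{\kappa^2|y|^2}{j+1}\le4L^2N^{-1/3}.$$

(c) $\kappa|\zeta^\nu\cdot M^+Dy|\le N^{-1/8}$ for all far $\nu$. This follows from (b), since these $\zeta^\nu$ are independent of $M^+D$.

By Fubini's theorem and Markov's inequality, with high probability (a)–(c) hold on a set $Y$ filling at least half of $\Delta_L$. We may also assume that $\|M^+\|\le N$ and that all $|\zeta^\nu|\le2\sqrt N$.

For $y\in Y$ and $y'\in J^\perp\cap\ker M$ with $|y'|\le1/N$, put

$$w=(1-\varepsilon)\,\kappa\,(M^+Dy+y').$$

The point $J+w$ satisfies the constraints in $S$ by (a). Since $|\zeta^\nu\cdot y'|=o(1)$, it satisfies the far constraints by (c). It satisfies the near ones because for them $\zeta^\nu\cdot M^+Dy=N^{-4}\zeta^\nu\cdot M^+y=o(1)$.

All these $w$ have $|w|=o(1)$ by (b). They fill a volume

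$$\big((1-\varepsilon)\kappa\big)^{N-1}\,\frac{\det D\,\operatorname{vol}Y}{\det(MM^T)^{1/2}}\;e^{-O(j\log N)}.$$

By (10) and (11), $P\ge(A\sqrt{2/\pi}\,\kappa)^{N-1}e^{-3\varepsilon N}$ with high probability. ∎

## IV. SELF-AVERAGING

Equation (9) concerns an average over the patterns. Two cells typically share a finite fraction of their support vectors, so it is not evident that this average describes a single sample.

**Lemma 4.** *If $x_N$ is bounded and $x_N\binom pN\to\infty$, then $K(x_N)/\mathbb EK(x_N)\to1$ in $L^1$.*

The proof fills this section. It rests on the fact that a fixed proper fraction of the support vectors looks like a set of independent Gaussian patterns. All frames considered below have $x\le x_N$.

### A. Expansion in the number of intruders

Passing to subsequences, we may assume one of the following:

$$\text{(i) }\ x_N\to x_\infty>0,\qquad\text{(ii) }\ N^{-3}\le x_N\to0,\qquad\text{(iii) }\ x_N<N^{-3}.$$

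Let $U_{j,r}$ count the pairs formed by a frame on $N-j$ patterns and a set of $r$ of its intruders. Inclusion–exclusion, the bound in (8) and the inequality $1-2H(\kappa)\le x/N$ give

$$K(x_N)=\sum_{j,r}(-1)^rU_{j,r},\qquad\mathbb EU_{j,r}\le C\binom pNx_N\,\frac{(Cx_N)^{j+r}}{j!\,r!}.$$

By (9) and dominated convergence, it suffices to prove that $U_{j,r}/\mathbb EU_{j,r}\to1$ in $L^1$. We need this for all fixed $j,r$ in case (i), and only for $j=r=0$ in the other cases.

### B. Regular frames

Call a frame *regular* if

$$\|u\|_1\le(1+N^{-1/4})\sqrt{2k/\pi},\qquad\min_\mu|u_\mu|\ge N^{-2},\qquad\operatorname{tr}(MM^T)^{-1}\le N^{3/2},\tag{12}$$

$$\#\{\mu:\sqrt k\,|u_\mu|\le t\}\le(t+N^{-1/4})\,k\quad\text{for all }t>0.\tag{13}$$

The conditions on $u$ hold with high probability for a uniform vector, and hence under $\mathbb E^*$ by (6). The trace condition holds with high probability by Markov's inequality. Irregular frames therefore contribute $o(\mathbb EU_{j,r})$ in mean.

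We claim that any set $S$ carries at most $e^{o(N)}$ regular frames, and at most two in case (iii).

Suppose that it carries one. By (4), $G_SG_S^T\succeq MM^T$. By (12), the $(i+1)$-th smallest eigenvalue of $G_SG_S^T$ is then at least $iN^{-3/2}$. Every frame on $S$ satisfies $|G_S^Tu|^2\le N\kappa^2$. Its vector $u$ thus lies within squared distance $N^{5/2}\kappa^2/i$ of the span of the lowest $i$ eigenvectors.

Take $i=\lceil N^{3/4}\rceil$. Since $\kappa\le C/N$, all these $u$ are covered by $e^{o(N)}$ balls of radius $CN^{-1/8}$. By (13), two regular vectors in the same ball differ in $o(N)$ signs. This proves the first claim.

In case (iii) take $i=1$. Any two of the vectors then agree up to a global sign and an error $o(N^{-2})$, and (12) proves the second claim.

For $|T|=k+r$, count the regular frames on $k$-subsets $S\subset T$ for which all patterns in $T\setminus S$ intrude. Divide by the mean of the same count without regularity, which is of order $x_N^{j+r+1}$, and call the result $F_T$. Then

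$$\mathbb EF_T\to1,\qquad F_T\le e^{o(N)}\ \text{ in (i) and (ii)},\qquad F_T\le C/x_N\ \text{ in (iii)}.\tag{14}$$

The regular part of $U_{j,r}/\mathbb EU_{j,r}$ is the average of $F_T$ over $T$. It remains to show that the average of $\mathbb EF_TF_{T'}$ over all pairs is at most $1+o(1)$.

### C. The law of the shared patterns

Let $X=T\cap T'$, and let $F_X$ be the conditional expectation of $F_T$ given the patterns in $X$. By independence and symmetry,

$$\mathbb EF_TF_{T'}=\mathbb EF_X^2.$$

In this subsection we assume that $|X|\le N-2$, or that $j=r=0$ and $|X|\le N-1$.

The function $F_X$ is a density relative to the Gaussian law. It describes the patterns in $X$ when a frame with $r$ intruders is planted on $T$, restricted to the event of regularity. It is a mixture over $S$, over $\kappa$, and over the $J$-components of the intruders. By Jensen's inequality we may fix these. The resulting measure is rotation invariant, so its density is a ratio of densities for the Gram matrix $W$ of the patterns in $X$.

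Let the subscript $0$ denote restriction to $X\cap S$, and put $z=u_0/\sqrt{1-|u_0|^2}$. Write $W=W'+vv^T$, where $v$ lists the $J$-components, so that $|v|^2\le p\kappa^2$.

Given $u$, Lemma 1 shows that $W_0'$ is Wishart with $N+1$ degrees of freedom and covariance $I-u_0u_0^T=(I+zz^T)^{-1}$. The components of the intruders in $J^\perp$ are independent standard Gaussians. Hence $W'$ has density

$$f_z(W')=a_N\,\phi_N(W')\,\frac{\det W_0'}{(\det W')^{1/2}}\,(1+|z|^2)^{(N+1)/2}\,e^{-z^TW_0'z/2},$$

with $a_N$ independent of $z$. After $\phi_N$ is inserted, the determinants appear with nonnegative total powers. Therefore

$$f_z(W-vv^T)\le e^{(1+|z|^2)|v|^2/2}\,f_z(W).\tag{15}$$

For uniform $u$ the density of $z$ is proportional to $(1+|z|^2)^{-k/2}$. On regular frames, the density of $u$ is at most $1+o(1)$ times the uniform one, by (6) and (12).

Suppose that regularity forces $|z|\le z_*$, where $(1+z_*^2)p\kappa^2\to0$. Integrate (15) over $z$ and substitute $z=W_0^{-1/2}g$. The density in question is then at most $(1+o(1))\Lambda(W)$, where

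$$\Lambda(W)=b_N\Big(\frac{\det W_0}{\det W}\Big)^{1/2}\;\mathbb E_g\Big[(1+g^TW_0^{-1}g)^{(j+1)/2}\,\mathbf 1\{g^TW_0^{-1}g\le z_*^2\}\Big].\tag{16}$$

The constant $b_N$ is the one for which $\mathbb E\Lambda=1$ when $z_*=\infty$ and $W$ has density $\phi_N$.

### D. Summation over the overlap

Fix $\vartheta\in(1/\gamma,1)$, and suppose first that $|X|\le\vartheta N$. By (13), $1-|u_0|^2$ is bounded below. We can therefore take for $z_*$ a constant, chosen with $z_*^2>\vartheta/(1-\vartheta)$.

With $n=|X\cap S|$, the variable $g^TW_0^{-1}g$ is distributed as $\chi^2_n/\chi^2_{N-n+1}$. The last factor of (16) is thus bounded and, in probability, within $o(1)$ of a deterministic number that is at least one. The determinant factor is independent of it. That factor is a product of at most $r$ independent variables $1/\chi_d$ with $d\ge(1-\vartheta)N$. Consequently, uniformly in $X$,

$$\mathbb E\Lambda^2\le(1+o(1))(\mathbb E\Lambda)^2\le1+o(1).$$

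The overlap of two random sets is hypergeometric with mean $N/\gamma+o(N)$. The pairs with $|X|>\vartheta N$ therefore form a fraction at most $e^{-cN}$ of all pairs. In cases (i) and (ii) they are negligible by (14).

In case (iii), if $T\ne T'$, condition (12) allows $z_*=N^2$. Here $W=W_0$ and $b_N\le1$, so $\Lambda\le2N^2$, and these pairs are again negligible. The pairs $T=T'$ contribute at most $C/\big(x_N\binom pN\big)\to0$. This proves Lemma 4. ∎

## V. THE SPECTRUM OF SMALL CELLS

### A. Number of cells

**Theorem 1.** *Let $\gamma>1$, and let $x_N$ be bounded with $x_N\binom pN\to\infty$. Then, in probability,*

$$\frac{\#\{\sigma:\ 0<R(\sigma)\le Ax_N/N\}}{2\binom pN\int_0^{x_N}e^{-\rho t}\,dt}\ \longrightarrow\ 1.$$

*Proof.* By Lemma 2, with high probability every cell counted has $x\le Cx_N$. Fix $\varepsilon>0$, and call a cell with $x\le Cx_N$ exceptional if $|NR/(Ax)-1|>\varepsilon$.

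The mean number of exceptional cells is $o\big(x_N\binom pN\big)$. Indeed, by (8) the cells with large $j$ have arbitrarily small relative weight, and so do those with $j\ge1$ and $\kappa<N^{-2}$. Lemma 3 applies along every sequence of the remaining parameters, and hence uniformly in them.

Up to the exceptional cells, the count lies between $K(x_N/(1+\varepsilon))$ and $K(x_N/(1-\varepsilon))$. Apply Lemma 4 and (9), and let $\varepsilon\to0$. ∎

In particular, there are $e^{sN+o(N)}$ nonempty cells of volume at most $N^{-N}$ for every $\gamma>1$. Below the storage capacity they form an exponentially small minority. The capacity itself appears in (2) as the change of sign of $\rho$.

### B. Typical cells above the storage capacity

For $\gamma>2$, the successive ratios at the upper end of the sum (3) tend to $1/(\gamma-1)$. The number of nonempty cells is therefore asymptotic to

$$2\binom{p-1}{N-1}\frac{\gamma-1}{\gamma-2}\sim\frac2\rho\binom pN.$$

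Dividing (2) by this number gives the following.

**Theorem 2.** *Let $\gamma>2$ and $t>0$. The fraction of nonempty cells with $R>At/N$ converges in probability to $e^{-\rho t}$.*

A typical cell thus has volume

$$P\approx\Big(\frac{A\,E}{\rho N}\Big)^{N-1},$$

where $E$ is a unit exponential variable. Its crowding index $\alpha$ grows like $\log_2N$ and keeps fluctuations of order one from cell to cell. There is no single typical size, although the distribution of sizes is self-averaging.

There is an independent check on the constants, which is not part of any proof. Taking the moment of order $qN$ of the exponential law formally gives

$$N^{-1}\log\sum_\sigma P^q\approx s+q\log\frac{Aq}{e\rho}.$$

Expanding the replica symmetric mass exponent of [4] for $\gamma>2$ and small $q>0$ gives the same two terms.

### C. The critical window

**Theorem 3.** *Let $(p-2N)/\sqrt N\to b\in\mathbb R$ and fix an output sequence $\sigma$. With $Z$ standard Gaussian,*

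$$\sqrt N\,R(\sigma)\ \longrightarrow\ \frac A4\,\max\big(\sqrt2\,Z-b,\ 0\big)\qquad\text{in law}.$$

*Proof.* Put $x=y\sqrt N$, with $y$ in a compact subset of $(0,\infty)$, and let $|j-x|\le N^{1/3}$. Apart from $x^j/j!$, there are four factors in (7). Up to $o(1)$, their logarithms are, in order,

$$-by-y^2,\qquad\Big(\frac\pi4-\frac32\Big)y^2,\qquad-\frac\pi4y^2,\qquad-x-by-\frac32y^2.$$

The second uses the central limit theorem for $\|g\|_1$, whose mean is $k\sqrt{2/\pi}$ and whose variance is $k(1-2/\pi)$. Its sub-Gaussian tails justify taking the moment. Hence

$$n_j(x)=\frac{x^je^{-x}}{j!}\;e^{-2by-4y^2+o(1)}.$$

The Poisson weights over our range of $j$ add up to $1-o(1)$. All $2^p$ output sequences are equivalent in law, and $2^{-p}\binom pN\sim e^{-b^2/4}/\sqrt{\pi N}$. These $j$ therefore give $y$ the limiting density

$$\frac2{\sqrt\pi}\,e^{-(2y+b/2)^2},\qquad y>0.$$

Its mass is $H(b/\sqrt2)$. By (3), this is also the limiting probability that the cell is nonempty, so no mass has been missed. Lemma 3 applies to these parameters and gives $\sqrt N R/y\to A$. ∎

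The Gardner volume thus passes from $e^{-\Theta(N)}$ below the capacity to $N^{-N/2}e^{O(N)}$ at the capacity, whenever it does not vanish.

### D. Divergence of negative moments

Let $P_{\min}$ be the smallest positive volume, and let $\mathcal Z(q)$ be the sum of $P^q$ over the nonempty cells. By (3) their number is $e^{\Sigma N+o(N)}$, where $\Sigma=\gamma\log2$ for $\gamma\le2$ and $\Sigma=s$ for $\gamma\ge2$.

**Theorem 4.**

*(a) For $0<\gamma<1$, with high probability no cell is empty and $P_{\min}\ge e^{-CN}$. Hence $\log\mathcal Z(q)=O(N)$ for every fixed $q<0$.*

*(b) For $\gamma>1$,*

$$\log P_{\min}=-(N-1)\Big[\log\Big(N\binom pN\Big)+O(1)\Big],$$

*where the error term is bounded in probability. Hence $N^{-2}\log\mathcal Z(q)\to|q|s$ in probability for every fixed $q<0$.*

*(c) For $\gamma>1$ and $\beta\ge0$, in probability,*

$$\frac1N\log\mathcal Z\Big(-\frac\beta{N-1}\Big)\ \longrightarrow\ \max(\Sigma,\ \beta s).$$

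*Proof.* (a) With high probability all $p$ singular values of $G$ exceed $c\sqrt N$. For every $\sigma$, the direction of $G^+\sigma$ then has stability at least $c\sqrt{N/p}$. Lemma 2 gives the claim.

(b) Let $t_N\to\infty$ arbitrarily slowly. By Theorem 1, with high probability some nonempty cell has $N\binom pNR\le At_N$. By Lemma 2 and (9), with high probability none has $N\binom pNR\le1/t_N$. This proves the first statement. The second follows from $P_{\min}^q\le\mathcal Z(q)\le2^pP_{\min}^q$ and $\log\binom pN\sim sN$.

(c) The sum is $\sum R^{-\beta}$. It is at least the number of nonempty cells, and at least its largest term. With (b), this gives the lower bound.

For the upper bound fix $\varepsilon>0$. The cells with $R>e^{-\varepsilon N}$ contribute at most $e^{(\Sigma+\beta\varepsilon)N+o(N)}$. For fixed $a>0$, Lemma 2, (9) and Markov's inequality show that at most $e^{(s-a)N+o(N)}$ nonempty cells have $R\le e^{-aN}$, and none if $a>s$. Summing over $a=\varepsilon,2\varepsilon,\dots$ bounds the remaining exponent by

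$$\max_{0\le a\le s}(s-a+\beta a)+\beta\varepsilon=\max(s,\beta s)+\beta\varepsilon.$$

Since $s\le\Sigma$, the claim follows. ∎

For Gaussian patterns this decides the alternative left open in [4]. Below $\gamma=1$ a typical sample shows no divergence. Above $\gamma=1$ it does, and the nonempty cells alone produce it. The negative moments of a single sample thus locate the VC dimension $p=N$ to leading order. Beyond that point their natural scale is $q\sim-1/N$, on which there is a first-order transition at $\beta=\Sigma/s$.

## VI. SUMMARY

We have resolved the cells of radius $O(1/N)$ in the coupling space of the spherical perceptron with Gaussian patterns. For almost all of them the volume is fixed, up to a factor $e^{o(N)}$, by the stability alone. Their number obeys the law (2) in a single sample. This gives three scales that lie beyond the multifractal spectrum: $N^{-N/2}$ at the storage capacity, $N^{-N}$ for the typical cell above it, and $e^{-sN^2}$ for the smallest cell above the VC dimension.

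We have not treated binary patterns, the boundary case $\gamma=1$, or the decreasing branch of $f(\alpha)$ at finite $\alpha$. Theorem 3 is a statement in law over the patterns, and we have not shown that it is self-averaging.
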